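# Standardization Is the Boundary of Efficient Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking metric has a standardization function when sorting the items by the expectation of some fixed weights always gives an optimal ranking. This property is known to decide whether consistent convex scoring losses exist. We show that it also decides whether efficient learning algorithms exist. Assume that some linear scoring function is Bayes-optimal and that training queries can be judged repeatedly. Among symmetric, strictly monotone metrics, those with a standardization function can then be learned in polynomial time. For every other one, learning a linear scoring function is NP-hard. The hardness extends to learners that may return any ranker. With $n$ items and $d$ features, their statistical query complexity is $d^{\Omega(\sqrt n)}$, and if local pseudorandom generators exist, the exponent of their running time must tend to infinity with $n$. The main step is a structure theorem: without a standardization function, the optimal rankings can encode any Boolean pattern of length about $\sqrt{n/8}$ along a parabola in score space.

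## 1. Introduction

Most ranking systems compute a score from the features of each item and display the items by decreasing score. The scoring function is fitted to noisy judgments and evaluated with a metric such as the (Normalized) Discounted Cumulative Gain ((N)DCG), the Average Precision (AP) or the Expected Reciprocal Rank (ERR). Does the choice of the metric change the difficulty of learning?

Buffoni et al. (2011) gave a first answer. They proved that an order-preserving loss can be made consistent exactly when the metric has a *standardization function*, and that the (N)DCG has one while the AP and the ERR do not. Calauzènes et al. (2012) extended the negative result to all convex losses on scores. Calauzènes & Usunier (2020) then showed that standardization characterizes the metrics with a consistent convex scoring loss.

These results concern a family of methods. They leave open that some other algorithm does for the AP or the ERR what regression does for the DCG. Indeed, every metric has a consistent convex surrogate if sorting is replaced by a decoder on a space of higher dimension (Ramaswamy & Agarwal, 2016). They also concern the class of all measurable functions, whereas scoring functions in practice are restricted, and often linear.

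We prove that the same boundary applies to all efficient algorithms. We work in a setting favorable to the learner: a linear scoring function is Bayes-optimal, and each training query can be judged repeatedly. For a symmetric, strictly monotone metric with a standardization function, a linear program solves the problem. For *every* other such metric, learning a linear scoring function is NP-hard, and on long lists it is hard to learn any good ranker at all. This remains true if the learner is told the exact distribution of the supervision of each training query. In this sense, the DCG, with arbitrary gains and discounts, is the only tractable metric of the class.

Earlier hardness results for ranking (Cohen et al., 1999; Duchi et al., 2010; 2013) come from the cost of computing one optimal ranking of a long list under the pairwise disagreement. In our main theorem the list length is a constant, so that computation is free. Repeated judgments were used to obtain consistency by Duchi et al. (2013) and Cheng & Duchi (2025), and Fotakis et al. (2022) learn noisy linear rankings efficiently with Gaussian features. Our reductions borrow from work on intersections of halfspaces (Klivans & Sherstov, 2009; Daniely & Vardi, 2021; Tiegel, 2024), notably the use of quadratic features to express a function of a hidden linear form. The main new ingredient is Theorem 4, which finds room for such a function inside an arbitrary metric, knowing only that it has no standardization function.

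Section 2 sets up the problem and states the main result. Sections 3 and 4 study the metrics with and without a standardization function, and Section 5 derives the lower bounds. Section 6 treats the usual metrics.

## 2. Framework

**Notations** We write $[n]=\{1,\dots,n\}$, $(x)_+=\max(x,0)$ and $S+c=S\cup\{c\}$. A ranking of $n\ge2$ items is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the position of item $i$. We also write it as a list of items. It is *compatible* with $\mathbf s\in\mathbb R^n$ if it lists the items by non-increasing score. The *switch* $k$ exchanges the items in positions $k$ and $k+1$. A *relabeling* of a function $f$ on $\mathfrak S_n$ is a function $\sigma\mapsto f(\sigma\circ\pi)$, with $\pi\in\mathfrak S_n$.

**Basic Definitions** An *ordering error* is a function $\mathtt R:\mathfrak S_n\times\mathcal Y\to\mathbb R$, where the supervision space $\mathcal Y$ is any finite set. Gains are turned into errors by a change of sign. For a distribution $p$ on $\mathcal Y$, let
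$$\mathtt R(\sigma,p)=\mathbb E_{Y\sim p}\big[\mathtt R(\sigma,Y)\big],\qquad \mathrm{Opt}(p)=\operatorname*{arg\,min}_\sigma \mathtt R(\sigma,p).$$

**Definition 1** *$\mathtt R$ is* symmetric *if the set of functions $\{\mathtt R(\cdot,y):y\in\mathcal Y\}$ is closed under relabeling. It is* monotone *if, for some distribution $p$ and some item $i$, the average $D(k)$ of $\mathtt R(\sigma,p)$ over the rankings with $\sigma(i)=k$ is strictly increasing in $k$.*

Both properties follow from the hypotheses of Lemma 4 of Buffoni et al. (2011). For the second, let $i$ be the only relevant item.

**Definition 2** (Buffoni et al., 2011) *A* standardization function *is a map $\mathbf r:\mathcal Y\to\mathbb R^n_+$ such that, for every $p$, all rankings compatible with $\mathbf u(p)=\mathbb E_{Y\sim p}[\mathbf r(Y)]$ belong to $\mathrm{Opt}(p)$.*

**Linear Problems and Learners** A query $q$ comes with feature vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb Q^d$ and a distribution $p_q$ on $\mathcal Y$. A *problem* is the distribution of a random query $Q$. A *ranker* $H$ maps the features to a possibly random ranking. Its *regret* is
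$$\mathbb E\big[\mathtt R(H(Q),p_Q)-\min_\sigma\mathtt R(\sigma,p_Q)\big].$$
The linear scoring function $\mathbf w\in\mathbb R^d$ sorts the scores $\langle\mathbf w,\mathbf x_i\rangle$ and breaks ties uniformly at random.

**Definition 3** *A problem is* linear *if some $\mathbf w^*$ has zero regret. It has* margin *$\gamma$ if moreover $\|\mathbf w^*\|\le1$ and, almost surely, $\|\mathbf x_i\|\le1$ and $|\langle\mathbf w^*,\mathbf x_i-\mathbf x_j\rangle|\ge\gamma$ for all $i\ne j$.*

A learner draws independent training queries. For each one it sees the features and may request independent judgments $Y\sim p_q$. An *informed* learner is given $p_q$ itself. A learner *reaches regret $\varepsilon$* if, on every linear problem, it returns a ranker of regret at most $\varepsilon$ with probability at least $9/10$. Time bounds include the evaluation of this ranker and may depend polynomially on the bit length of the features. When a bound involves $\gamma$, only problems with margin $\gamma$ are considered.

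Some control of the noise is needed for the metric to matter. With one judgment per query and unknown noise, the case $n=2$ already contains the learning of halfspaces with Massart noise, which is cryptographically hard (Diakonikolas et al., 2022).

One of our lower bounds uses local pseudorandom generators with polynomial stretch, in the form assumed by Daniely & Vardi (2021).

**Assumption 1** *For every $\nu>1$ there are $\kappa$ and $\Pi:\{0,1\}^\kappa\to\{0,1\}$ with the following property. Draw $\mathbf z$ uniformly in $\{0,1\}^N$, and draw $N^\nu$ independent uniform $\kappa$-tuples $S$ of distinct indexes. No probabilistic polynomial-time algorithm distinguishes, with advantage above $1/3$, the tuples labeled by $\Pi(\mathbf z_S)$ from the tuples labeled by independent uniform bits.*

**Theorem 1** *Let $\mathtt R$ be a symmetric and monotone ordering error on $n$ items.*

1. *If $\mathtt R$ has a standardization function, a learner that returns a linear scoring function reaches regret $\varepsilon$ in time polynomial in $d$ and $1/\varepsilon$. For fixed $\varepsilon$, it uses $O(d)$ training queries.*

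*Suppose instead that $\mathtt R$ has no standardization function and takes rational values. Then the following hold, even for informed learners, and even if $p_q$ takes only two values, known in advance.*

2. *Unless $\mathrm{NP}=\mathrm{RP}$, no learner that returns a linear scoring function reaches regret $\varepsilon$ in time polynomial in $d$, $1/\gamma$ and $1/\varepsilon$.*
3. *If $n\ge32$, there is $\varepsilon>0$ such that any statistical query learner reaching regret $\varepsilon$ needs $d^{\Omega(\sqrt n)}$ oracle calls or tolerance $d^{-\Omega(\sqrt n)}$ as $d\to\infty$, whatever ranker it returns.*
4. *Under Assumption 1, for every $c$ there is $n_c$, depending only on $c$, with the following property. If $n\ge n_c$, there is $\varepsilon>0$ such that no learner running in time polynomial in $d$ and $1/\gamma$ reaches regret $\varepsilon$ from $O((d/\gamma)^c)$ training queries, whatever ranker it returns.*

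Rationality only serves to give the hard distributions a finite description. The obstacle is computational: for fixed $\mathtt R$ and $\varepsilon$, empirical risk minimization over linear scoring functions succeeds with $O(d)$ queries.

## 3. Errors with a Standardization Function

From now on $\mathtt R$ is symmetric and monotone. Let $V$ be the linear span of the constants and the functions $\mathtt R(\cdot,y)$. It is closed under relabeling. For the $p$ and $i$ of Definition 1, averaging $\mathtt R(\cdot,p)$ over the relabelings that fix $i$ gives $\sigma\mapsto D(\sigma(i))$. Hence $V$ contains all the *positional* functions
$$\sigma\mapsto c+\sum_{i=1}^n u_i\,D(\sigma(i)),\qquad c\in\mathbb R,\ \mathbf u\in\mathbb R^n. \tag{1}$$

We call *ranking space* any linear space of functions on $\mathfrak S_n$ that is closed under relabeling and contains the functions (1), for a given strictly increasing $D$. A *face* is the set of minimizers of an element of the space. We use two facts throughout.

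- **(F1)** If $F$ is a face and $f\in V$, the minimizers of $f$ on $F$ form a face. To see this, add a small positive multiple of $f$ to a function defining $F$.
- **(F2)** For an ordered partition $(B_1,\dots,B_m)$ of the items, the rankings that list $B_1$ first, then $B_2$, and so on, form a face. To see this, take $\mathbf u$ in (1) constant on the blocks and strictly decreasing across them. In particular, single rankings are faces.

The equivalence below is a version of the characterization of Calauzènes & Usunier (2020). We include a short proof.

**Lemma 2** *The faces of $V$ are exactly the sets $\mathrm{Opt}(p)$, and $p$ can be chosen rational if $\mathtt R$ is rational. Moreover, the following are equivalent:*

1. *$\mathtt R$ has a standardization function;*
2. *in every face with two elements, the two rankings differ by one switch;*
3. *every element of $V$ is positional.*

*Proof* Each relabeling permutes the distinct functions $\mathtt R(\cdot,y)$, so their sum is constant. Write $f\in V$ as a constant plus a combination of these functions. Adding a large multiple of their sum makes all coefficients positive, and normalizing gives $p$ with $\mathrm{Opt}(p)=\arg\min f$. Conversely, $\mathtt R(\cdot,p)\in V$. For rational $\mathtt R$, the condition $\mathrm{Opt}(p)=F$ is a system of rational linear equalities and inequalities, so it has a rational solution.

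$(1\Rightarrow2)$ Let $\mathrm{Opt}(p)=\{\sigma,\tau\}$ and $\mathrm{Opt}(p')=\{\sigma\}$. For $0<\lambda\le1$, the only optimal ranking for $(1-\lambda)p+\lambda p'$ is $\sigma$, so $\sigma$ is compatible with $(1-\lambda)\mathbf u(p)+\lambda\mathbf u(p')$. Letting $\lambda\to0$ shows that $\sigma$ is compatible with $\mathbf u(p)$. The same holds for $\tau$, and by Definition 2 for no other ranking. So $\mathbf u(p)$ has a single tie, between two items.

$(2\Rightarrow3)$ The evaluation maps $f\mapsto f(\sigma)$ are the vertices of a polytope of dimension $\dim V-1$, whose faces correspond to those of $V$. Each vertex lies on at least $\dim V-1$ edges, and by hypothesis on at most $n-1$. Thus $\dim V\le n$, which is the dimension of the space (1).

$(3\Rightarrow1)$ Write
$$\mathtt R(\sigma,y)=c(y)+\sum_i r_i(y)D(\sigma(i)). \tag{2}$$
Adding a constant to all $r_i(y)$ only changes $c(y)$, so we may assume $\mathbf r\ge0$. By the rearrangement inequality, $\mathbf r$ is a standardization function. □

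Formula (2) is a DCG with arbitrary gains and discounts. After rescaling, we may assume that $\mathbf r(y)\in[0,1]^n$ and $D(k+1)-D(k)\le1$. The next theorem proves point 1 of Theorem 1. Its second part shows that, when $p_q$ takes two known values as in our lower bounds, the dichotomy also holds with a single judgment per query.

**Theorem 3** *Let $\mathtt R$ have the form (2), normalized as above, with $\mathbf r$ given.*

1. *Regret $\varepsilon$ is reached with a linear scoring function in time polynomial in $n$, $d$ and $1/\varepsilon$, from $O\big(n^2d\,\varepsilon^{-1}\log^2(n/\varepsilon)\big)$ training queries.*
2. *Suppose that the margin is $\gamma$ and that all $p_q$ belong to a known, linearly independent family. Then one judgment on each of $O(A^2n^4/(\gamma\varepsilon)^2)$ queries suffices, with $O(n^2d)$ operations per query. The constant $A$ depends only on the family and on $\mathbf r$.*

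*Proof* Write $\mathbf u=\mathbf u(p_q)$. Any ranking can be sorted by switches that correct each inverted pair once. So the regret of a score vector $\mathbf s$ at $q$ is at most
$$\sum_{i,j:\ s_i\le s_j}(u_i-u_j)_+ . \tag{3}$$
Since $D$ is strictly increasing and $\mathbf w^*$ has zero regret, almost surely
$$u_i>u_j\ \Rightarrow\ \langle\mathbf w^*,\mathbf x_i-\mathbf x_j\rangle>0. \tag{4}$$

For the first part, let $\beta=\varepsilon/(2n^2)$ and draw $N$ queries. By Hoeffding's inequality, $O(\beta^{-2}\log(nN))$ judgments per query give estimates $\hat u_i$ that are all within $\beta/2$ of $u_i$, with probability $0.95$. Solve the linear program that requires $\langle\mathbf w,\mathbf x_i-\mathbf x_j\rangle\ge1$ whenever $\hat u_i-\hat u_j>\beta$. By (4), a multiple of $\mathbf w^*$ is feasible. For any solution $\mathbf w$, no training query belongs to
$$B_{\mathbf w}=\{q:\ \exists i,j,\ u_i-u_j>2\beta\text{ and }\langle\mathbf w,\mathbf x_i-\mathbf x_j\rangle\le0\}.$$
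The trace of $B_{\mathbf w}$ on $N$ queries is determined by the signs of at most $Nn^2$ linear forms in $\mathbf w$. These sets therefore have VC dimension $O(d\log n)$. By the bound of Blumer et al. (1989), $N=O(\beta^{-1}d\log n\log(1/\beta))$ ensures $\mathbb P(B_{\mathbf w})\le\beta$ with probability $0.95$. By (3), the regret is then at most $3\beta\binom n2\le\varepsilon$.

For the second part we use unbiased weights, as in Natarajan et al. (2013). By linear independence, there are numbers $a_{ij}(y)$ whose mean under each $p$ of the family is $(u_i(p)-u_j(p))_+$. Let $A=\max|a_{ij}(y)|$ and
$$\mathcal L(\mathbf w)=\mathbb E\sum_{i\ne j}a_{ij}(Y)\big(1-\langle\mathbf w,\mathbf x_i-\mathbf x_j\rangle/\gamma\big)_+ .$$
Conditioning on the query shows that $\mathcal L$ is convex, bounds the regret by (3), and vanishes at $\mathbf w^*$ by (4). One example gives an unbiased subgradient of norm at most $2An^2/\gamma$. After $N$ steps of projected stochastic gradient descent on the unit ball, the averaged iterate satisfies $\mathbb E\mathcal L\le 2An^2/(\gamma\sqrt N)$ (Shalev-Shwartz & Ben-David, 2014, Ch. 14). Markov's inequality concludes. □

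## 4. Errors without a Standardization Function

We now show that all other errors share a structure rich enough to hide hard classification problems.

**Definition 4** *A ranking space is* $M$-universal *if, for every $P:[M]\to\{0,1\}$, there are disjoint faces $F_0,F_1$ and a parabola*
$$\mathbf s(t)=\mathbf s^{(0)}+t\,\mathbf s^{(1)}+t^2\,\mathbf s^{(2)},\qquad \mathbf s^{(0)},\mathbf s^{(1)},\mathbf s^{(2)}\in\mathbb Q^n,$$
*such that for each $t\in[M]$, all rankings compatible with $\mathbf s(t)$ belong to $F_{P(t)}$.*

Constant patterns are realized by two single rankings, so we only consider non-constant $P$. Adding a small multiple of $(1,\dots,n)$ to $\mathbf s^{(0)}$ removes all ties at $t\in[M]$.

**Theorem 4** *Let $M\ge2$ and $n\ge8M^2$. A ranking space on $n$ items that contains a non-positional function is $M$-universal.*

The proof uses three notions.

**Windows** Let $I$ be an interval of positions, and fix the item in each position outside $I$. The restrictions of the elements of $V$ to the remaining rankings form a ranking space $V_I$ on $|I|$ items, with $D$ restricted to $I$. By relabeling, $V_I$ does not depend on how the outside items are arranged. By (F1) and (F2), its faces are faces of $V$. We can hold the outside items in place with large positive or negative constant scores, so $V$ is $M$-universal whenever $V_I$ is.

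**Reversal** Reading all rankings backwards turns $V$ into a ranking space with $D$ replaced by $k\mapsto-D(n+1-k)$. This preserves $M$-universality, since we can negate the scores.

**Order** Let $\Delta_kf(\sigma)=f(\sigma)-f(\sigma')$, where $\sigma'$ is obtained from $\sigma$ by the switch $k$. A set $J$ of switches is *disjoint* if the pairs $\{k,k+1\}$, $k\in J$, are disjoint. The operators $\Delta_k$, $k\in J$, then commute, and we denote their product by $\Delta_J$. They also commute with relabelings. The *order* of a non-constant $f$ is the largest size of a disjoint $J$ with $\Delta_Jf\not\equiv0$.

The first two lemmas are elementary constructions. The third reduces functions of order one to them.

**Lemma 5** *Let $n\ge2M-1$. Suppose that $V$ contains $\sigma\mapsto\varphi(\sigma(a))$ for some item $a$, where $\varphi$ is not an affine function of $D$. Then $V$ is $M$-universal.*

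**Lemma 6** *Let $n\ge M$. Suppose that, for two items $a$ and $b$, some element of $V$ is positive when $a$ precedes $b$ and zero otherwise. Then $V$ is $M$-universal.*

**Lemma 7** *Let $M\ge2$ and $n\ge4M$. If $V$ contains a non-positional function of order one, then $V$ is $M$-universal.*

We first deduce the theorem.

*Proof of Theorem 4* Call a disjoint set $J$ *active* if $\Delta_Jf\not\equiv0$ for some $f\in V$. Let $T$ be the largest size of an active set. If $T=1$, Lemma 7 applies, so assume $T\ge2$.

*Cubes.* Fix a ranking $\sigma_0$ and a disjoint set $J^+$. By (F2), the rankings obtained from $\sigma_0$ by switches in $J^+$ form a face. Identify it with $\{\pm1\}^{J^+}$, where $\xi_k=-1$ means that the switch $k$ is applied, and let $\chi_J=\prod_{k\in J}\xi_k$. We claim:
$$\text{if }J\subseteq J^+\text{ is active and }|J|=T,\text{ then }\chi_J\text{ is the restriction of an element of }V. \tag{5}$$

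On the cube, flipping $\xi_k$ is a relabeling. So the restriction of $V$ is invariant under flips, and contains every character that occurs in the Fourier expansion of one of its elements. After relabeling, some $f\in V$ has $\Delta_Jf(\sigma_0)\ne0$. Its expansion then contains $\chi_{J'}$ for some $J'\supseteq J$. This $J'$ is active, so $J'=J$, which proves (5).

Next, let $g_k$, $k\in J^+$, be rational polynomials of degree at most two without zeros in $[M]$. Then some parabola visits the point $\xi_k=\operatorname{sign}g_k(t)$ at each time $t\in[M]$. Indeed, give widely separated constant scores to the blocks defining the cube, and add $g_k(t)$ to the score of the item $\sigma_0^{-1}(k)$.

*Case $T\ge M$.* Take $J^+=J$ active of size $T$, and distinct $k_1,\dots,k_M\in J$. Let $g_{k_j}(t)=2(t-j)^2-1$ when $P(j)=1$, and let all other $g_k$ equal $1$. At time $t$ we have $\chi_J=(-1)^{P(t)}$. By (5) and (F1), the sets $\{\chi_J=1\}$ and $\{\chi_J=-1\}$ are the required faces.

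*Case $2\le T<M$.* Take an active set of size $T$. The $n-2T$ positions that it does not touch form $T+1$ gaps, some possibly empty. Choose two consecutive switches of the set, one of which borders a longest gap, and let $J_0$ be the other $T-2$ switches. Let $W$ be the largest interval that contains the two chosen switches and no position touched by $J_0$. Its length $L$ satisfies
$$L\ge\frac{n-2T}{T+1}+4\ge\frac nM\ge8M .$$
Number the positions of $W$ from $1$ to $L$. For $1\le k\le l-2$ and $l\le L-1$, call $(k,l)$ *good* if $J_0\cup\{k,l\}$ is active. At least one pair is good.

We show that the switches of a good pair can be moved. Let $(k,l)$ be good with $l>4M$, and choose $f\in V$ and $\sigma$ with $\Delta_{J_0\cup\{k,l\}}f(\sigma)\ne0$. Let $I=[1,l-1]$, and let $g$ be the restriction of $\Delta_{J_0\cup\{l\}}f$ to the rankings that agree with $\sigma$ outside $I$. It is a signed sum of restrictions of $f$, for various arrangements of the outside items, so $g\in V_I$. It is non-constant, and has order one by the maximality of $T$.

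If $g$ is not positional, Lemma 7 applied to $V_I$ ends the proof. Otherwise $g$ has the form (1) with a non-constant $\mathbf u$, so $\Delta_{k'}g\not\equiv0$ for every switch $k'$ inside $I$. We may thus assume the first rule below, and by the same argument on $[k+2,L]$, the second:

- if $(k,l)$ is good and $l>4M$, then $(k',l)$ is good for all $1\le k'\le l-2$;
- if $(k,l)$ is good and $k<L-4M$, then $(k,l')$ is good for all $k+2\le l'\le L-1$.

Start from any good pair. If $l\le4M$, the second rule moves $l$ to $L-1$. In either case, the first rule then moves $k$ to $1$. Applying the second rule and then the first once more, we find that every pair with $k<4M<l\le L-1$ is good.

For $0\le j\le M$, let $k_j=j+1$ if $j$ is even and $k_j=4M+j$ if $j$ is odd. The set $J^+=J_0\cup\{k_0,\dots,k_M\}$ is disjoint, and each $J_0\cup\{k_{j-1},k_j\}$ is active. In the cube of $J^+$, let $F$ be the face where $\xi_k=1$ for $k\in J_0$, $\xi_{k_0}=1$ and $\xi_{k_M}=-1$. By (5), the restriction of $V$ to $F$ contains each product $\xi_{k_{j-1}}\xi_{k_j}$. For $b\in\{0,1\}$, let
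$$F_b=\{\xi\in F:\ \xi_{k_{j-1}}=\xi_{k_j}\text{ for all }j\in[M]\text{ with }P(j)\ne b\}.$$
This set is non-empty because $P$ takes the value $b$. It is therefore the set of maximizers on $F$ of the sum of the corresponding products, hence a face. The faces $F_0$ and $F_1$ are disjoint because $\xi_{k_0}\ne\xi_{k_M}$.

Finally, take $g_{k_j}(t)=t-j-\frac12$, and $g_k=1$ on $J_0$. At time $t\in[M]$, the only sign change along $k_0,\dots,k_M$ is between $k_{t-1}$ and $k_t$. So the ranking belongs to $F_{P(t)}$. □

*Proof of Lemma 5* Subtract an affine function of $D$, and change the sign if necessary, so that $\varphi(1)=\varphi(n)=0>\min\varphi$. Let $k\ge2$ be the first position where $\varphi$ is minimal. By reversal, we may assume $k\le(n+1)/2$. Split the items other than $a$ into a set $B$ of size $k-2$ and a set $C$ of size $n-k+1\ge M$.

Let $F_0$ be the face of the ordered partition $(B,\{a\},C)$, and let $F_1$ be the set of minimizers of $\varphi(\sigma(a))$. They are disjoint, since $\sigma(a)=k-1$ on $F_0$. Choose distinct $c_1,\dots,c_M\in C$ and set
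$$s_i=2\ \ (i\in B),\qquad s_a=0,\qquad s_{c_j}(t)=1-2(t-j)^2\ \ \text{if }P(j)=1, \tag{6}$$
with score $-1$ for the other items of $C$. If $P(t)=0$, all scores in $C$ are negative, and the compatible rankings are in $F_0$. If $P(t)=1$, the score of $c_t$ is $1$ and the other scores in $C$ are negative. Then $a$ is in position $k$, and the compatible rankings are in $F_1$. □

*Proof of Lemma 6* By relabeling, for all $i\ne j$ some $g_{ij}\in V$ is positive when $i$ precedes $j$ and zero otherwise. Name the items $a,b_1,\dots,b_{n-1}$. The minimizers of $\sum_jg_{b_{j+1}b_j}$ are the rankings $\sigma_1,\dots,\sigma_n$, where $\sigma_t$ lists the $b_j$ in order and has $a$ in position $t$.

We have $g_{ab_j}(\sigma_t)>0$ if $t\le j$, and $g_{ab_j}(\sigma_t)=0$ otherwise. Together with the constant function, these form a triangular basis of all functions on $\{\sigma_1,\dots,\sigma_n\}$. By (F1), every non-empty subset of this set is a face. Take $F_b=\{\sigma_t:t\in[M],\ P(t)=b\}$, $s_{b_j}=-j$ and $s_a(t)=\frac12-t$. □

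*Proof of Lemma 7* We may assume that Lemma 5 applies to no window. Thus, in every window $I$ of length at least $2M-1$, an element of $V_I$ that depends only on the position of one item is affine in $D$.

Let $f\in V$ be non-positional of order one, and let $\delta_k=D(k)-D(k+1)\ne0$. The difference $\Delta_kf$ is unchanged by the switches disjoint from $k$, hence by any reordering of the items before position $k$ or after position $k+1$. For distinct $a,b\notin S$ we can therefore define
$$h(S;a,b)=\frac{f(S\,a\,b\cdots)-f(S\,b\,a\cdots)}{\delta_{|S|+1}},$$
where the items of $S$ come first, in any order. This is antisymmetric in $(a,b)$. Since switches connect $\mathfrak S_n$, a function is of the form (1) if and only if its $h$ is identically $u_a-u_b$.

*Step 1: a local identity.* We show that, for distinct $a,b,c\notin S$,
$$h(S;a,b)+h(S;a,c)=h(S+c;a,b)+h(S+b;a,c). \tag{7}$$
Reversal replaces $h(S;a,b)$ by $-h([n]\setminus(S+a+b);a,b)$. It thus exchanges (7) for $S$ with (7) for the complement of $S+a+b+c$, and we may assume $|S|\le(n-3)/2$. The complement $U$ of $S+a$ then has more than $2M$ elements. For $C\subseteq U$, let $E(C)$ be the sum, over the pairs $\{b,c\}\subseteq C$, of the left side of (7) minus its right side.

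Suppose $|C|\ge|U|-2$. Place $S$ first, followed by a window holding $C+a$, and average $f$ over the relabelings of $C$. In this window the result depends only on the position of $a$, so it is affine in $D$. Its slope with respect to $D$ between the first two positions is the mean of $h(S;a,b)$ over $b\in C$. Its slope between the second and third positions is the mean of $h(S+c;a,b)$ over distinct $b,c\in C$. The two slopes are equal, which says that $E(C)=0$. Now
$$E(U)-E(U\setminus\{b\})-E(U\setminus\{c\})+E(U\setminus\{b,c\})$$
is exactly the term of the pair $\{b,c\}$. This proves (7).

*Step 2: dependence on $S$.* Let $\omega(S;a,b,c)=h(S+c;a,b)-h(S;a,b)$. It is antisymmetric in $(a,b)$ and, by (7), in $(b,c)$. So it is alternating in $(a,b,c)$. For a further item $e$, consider
$$\omega(S+e;a,b,c)-\omega(S;a,b,c).$$
This is antisymmetric in $(b,c)$. It is also symmetric in $(c,e)$, being a second difference of $h(\cdot\,;a,b)$. A cyclic shift of $(b,c,e)$ therefore changes its sign. Three shifts give the identity, so it vanishes. Hence $\omega$ does not depend on $S$. Writing $h(a,b)=h(\emptyset;a,b)$, we get
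$$h(S;a,b)=h(a,b)+\sum_{c\in S}\omega(a,b,c). \tag{8}$$

*Step 3: reduction to two items.* Let $\mathrm{cyc}(a,b,c)=h(a,b)+h(b,c)+h(c,a)$. Compute $f(abc\cdots)-f(cba\cdots)$ along the path $abc,bac,bca,cba$ and along the path $abc,acb,cab,cba$. Equating the results gives
$$\delta_1\,\mathrm{cyc}(a,b,c)=\delta_2\big(\mathrm{cyc}(a,b,c)+3\,\omega(a,b,c)\big). \tag{9}$$
Suppose that $\sum_{c\ne a,b}\mathrm{cyc}(a,b,c)=0$ for all $a\ne b$. Then $h(a,b)=u_a-u_b$ with $u_a=\frac1n\sum_{c\ne a}h(a,c)$. So $\mathrm{cyc}=0$, then $\omega=0$ by (9), and $f$ is positional by (8), a contradiction.

Fix $a,b$ for which this sum is non-zero, and replace $f$ by its average over the relabelings that fix $a$ and $b$. The new function has $\mathrm{cyc}(a,b,c)\ne0$. It is thus a non-positional element of $V$ of order one, and (8) applies to it. It depends only on the positions of $a$ and $b$.

*Step 4: the form of $f$.* Let $c$ and $e$ denote items other than $a,b$. By invariance, $\alpha=h(a,c)$, $\beta=h(b,c)$ and $\theta=\omega(a,b,c)$ do not depend on $c$. The values $\omega(a,c,e)$ and $\omega(b,c,e)$ are both symmetric and antisymmetric in $(c,e)$, so they are zero. By (8),
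$$h(S;a,c)=\alpha-\theta\,I_{\{b\in S\}},\qquad h(S;b,c)=\beta+\theta\,I_{\{a\in S\}}.$$
The rankings with a given relative order of $a$ and $b$ are connected by switches that do not exchange these two items. Up to an additive constant on each of the two sets, we therefore have
$$f(\sigma)=\begin{cases}(\alpha-\theta)D(\sigma(a))+\beta D(\sigma(b))&\text{if $b$ precedes $a$,}\\ \alpha D(\sigma(a))+(\beta+\theta)D(\sigma(b))&\text{if $a$ precedes $b$.}\end{cases}$$
Subtracting the positional function that agrees with $f$ on the first set shows that $V$ contains
$$g(\sigma)=I_{\{\sigma(a)<\sigma(b)\}}\big(\psi(\sigma(a))+\psi(\sigma(b))\big),\qquad\psi=\mu+\theta D,$$
for some constant $\mu$. Since $f$ is not positional, $\psi$ is not identically zero. It is constant or strictly monotone, so it has a constant non-zero sign on an interval $I$ of length at least $(n-1)/2\ge M$. Place $a$ and $b$ in this window. Lemma 6 applies in $V_I$ to $g$ or $-g$. □

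## 5. Hardness of Learning

For $P:[M]\to\{0,1\}$, a *$P$-task* is a classification problem with examples $(\mathbf x,P(\langle\mathbf v,\mathbf x\rangle))$. Here $\mathbf v\in\mathbb Z^m$ is unknown, and $\mathbf x\in\mathbb Z^m$ is bounded and satisfies $\langle\mathbf v,\mathbf x\rangle\in[M]$.

Let $F_0$, $F_1$ and a parabola without ties be as in Definition 4. By Lemma 2, $F_b=\mathrm{Opt}(p_b)$ for some $p_b$. Let $\eta>0$ be the smallest regret under $p_b$ of a ranking outside $F_b$, over $b\in\{0,1\}$.

**Lemma 8** *The examples of a $P$-task can be converted, one by one and without knowing $\mathbf v$, into the training data of an informed learner on a linear problem of dimension $d=1+m+m^2$. A ranker of regret at most $\eta/4$ gives a classifier of error at most $1/4$. For a fixed parabola, the features can be scaled so that $1/\gamma=O(\|\mathbf v\|^2\max\|\mathbf x\|^2)$.*

*Proof* From an example $(\mathbf x,b)$, build the query with
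$$\mathbf x_i=\big(s^{(0)}_i,\ s^{(1)}_i\,\mathbf x,\ s^{(2)}_i\,\mathbf x\otimes\mathbf x\big),\qquad p_q=p_b .$$
The vector $\mathbf w^*=(1,\mathbf v,\mathbf v\otimes\mathbf v)$ produces the scores $\mathbf s(\langle\mathbf v,\mathbf x\rangle)$, whose ranking lies in $F_b=\mathrm{Opt}(p_q)$. So the problem is linear. Only $M$ score vectors occur and none has a tie, which gives the margin after normalization.

The features depend only on $\mathbf x$. Given a ranker, predict $1$ exactly when its output is in $F_1$. Since the faces are disjoint, each mistake costs a regret of at least $\eta$. □

*Proof of Theorem 1, point 3* Let $M=\lfloor\sqrt{n/8}\rfloor\ge2$ and $P(t)=(t-1)\bmod2$. By Lemma 2 and Theorem 4, $V$ is $M$-universal. Let $\mathbf x=(1,\mathbf x')$ with $\mathbf x'$ uniform on $\{0,1\}^{m-1}$, and let $\mathbf v=(1,\mathbf v')$, where $\mathbf v'$ is the indicator of $M-1$ coordinates. The label is the parity of these coordinates. Take $\varepsilon=\eta/4$.

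By Lemma 8, an oracle call on the ranking problem asks for the mean, within a tolerance $\tau$, of a function $g_0(\mathbf x)+(-1)^bg_1(\mathbf x)$ with $|g_1|\le1$. We conclude with the classical argument (Blum et al., 1994). By Bessel's inequality, the answer $\mathbb E[g_0]$ is valid for all but $\tau^{-2}$ parities, and a given classifier has error at most $1/4$ for at most four parities. Let the oracle give this answer whenever it is valid, and draw the parity uniformly. A successful learner with $N$ calls must satisfy
$$N\tau^{-2}+4\ \ge\ \tfrac9{10}\binom{m-1}{M-1}=\Omega\big(d^{(M-1)/2}\big).\qquad\square$$

*Proof of Theorem 1, point 4* We may take $c$ to be a positive integer. Apply Assumption 1 with $\nu=3c+1$, and let $M=2^\kappa$ and $n_c=8M^2$. For $n\ge n_c$, the space $V$ is $M$-universal. Define $P$ by $P(1+\sum_l2^{l-1}b_l)=\Pi(b_1,\dots,b_\kappa)$, and take $\varepsilon=\eta/4$.

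Let $\mathbf e_i$ denote the basis vectors of $\mathbb R^N$. Encode a tuple $S=(i_1,\dots,i_\kappa)$ and the seed $\mathbf z$ by
$$\mathbf x=(1,\mathbf e_{i_1},\dots,\mathbf e_{i_\kappa}),\qquad\mathbf v=(1,\mathbf z,2\mathbf z,\dots,2^{\kappa-1}\mathbf z).$$
Then $\Pi(\mathbf z_S)=P(\langle\mathbf v,\mathbf x\rangle)$. Lemma 8 gives $d=O(N^2)$ and $1/\gamma=O(N)$, so the supposed learner uses $O(N^{3c})$ examples.

Run it on the first tuples, enforcing its time and sample bounds. Test the resulting classifier on $N$ fresh tuples, and accept if its error rate is at most $3/8$. For pseudorandom labels we accept with probability at least $9/10-o(1)$. For uniform labels we accept with probability $o(1)$. This contradicts Assumption 1. □

Point 2 needs no lower bound on $n$. It follows the principle that a non-convex constraint makes linear feasibility hard (Bodirsky et al., 2012).

*Proof of Theorem 1, point 2* By Lemma 2, there is a face $\{\sigma,\tau\}$ whose rankings do not differ by one switch. Choose rational vectors $\mathbf s$ and $\mathbf s'$ without ties, sorted as $\sigma$ and $\tau$. For a generic choice, no point of the segment $(1-\lambda)\mathbf s+\lambda\mathbf s'$ has more than one tied pair. No point is then compatible with both rankings, so the closed subsegments compatible with $\sigma$ and with $\tau$ are separated by a gap. Moving the endpoints toward this gap, we may assume that neither ranking is compatible for $\lambda\in[\frac14,\frac34]$.

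Take a 3-CNF formula on $m$ variables, and let $\mathbf w=(w_0,\dots,w_m)$. We describe queries by their scores, which are linear in $\mathbf w$.

A query with scores $\ell(\mathbf w)\,\mathbf s$ and optimal set $\{\sigma\}$ has zero regret exactly when $\ell(\mathbf w)>0$. Use one such query to impose $w_0>0$. Use one for each clause, to impose that the sum of its three literals exceeds $\frac34w_0$, where a literal stands for $w_j$ or $w_0-w_j$. For each variable $j$, add a query with scores $(w_0-w_j)\mathbf s+w_j\mathbf s'$ and optimal set $\{\sigma,\tau\}$. Let the problem be uniform over these $N$ queries.

A satisfying assignment $\mathbf z$ gives $\mathbf w^*=(1,\mathbf z)$, with zero regret and, after scaling, $1/\gamma=O(\sqrt m)$. Conversely, suppose $\mathbf w$ has zero regret. Then $w_0>0$ and each $w_j/w_0$ lies outside $[\frac14,\frac34]$. Each clause has a literal above $\frac14w_0$, hence above $\frac34w_0$. So rounding gives a satisfying assignment.

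A non-zero regret at one query is at least some $\eta'>0$ that does not depend on the formula, since there are finitely many orderings with ties. Running the learner with $\varepsilon=\eta'/(2N)$ and checking the rounded output puts 3-SAT in RP. □

These constructions use queries with several optimal rankings, but exact ties are not needed against learners that sample their judgments. Let $\sigma$ be the ranking of $\mathbf w^*$ at $q$, and mix into $p_q$, with weight $\beta$, a distribution whose only optimum is $\sigma$. Every query then has a unique optimal ranking, and regrets change by $O(\beta)$. If the learner draws $N$ judgments, the law of its output changes by at most $N\beta$ in total variation. Near-ties, on the other hand, are essential: if every optimum is unique with a fixed gap, repeated judgments reveal it and linear programming works for any metric.

## 6. Special Cases

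For a general error, the regret $\varepsilon$ in Theorem 1 must depend on $\mathtt R$, since $\mathtt R$ may be arbitrarily close to a DCG. For the usual metrics we can make it explicit, and rely on Learning with Errors (Regev, 2009).

**Assumption 2** *There are a modulus $\rho\ge8$, polynomially bounded in $m$, and an integer noise distribution with $|e|\le\rho/8$ except with negligible probability, such that the following holds. For a uniform secret $\mathbf z\in\mathbb Z_\rho^m$, polynomially many samples $(\mathbf a,\langle\mathbf a,\mathbf z\rangle+e\bmod\rho)$ with uniform $\mathbf a$ cannot be distinguished from uniform samples in polynomial time.*

### 6.1. Expected Reciprocal Rank and Average Precision

Let $\mathcal Y=\{0,1\}^n$, and let $k_1<\dots<k_r$ be the positions of the relevant items. Then
$$\mathtt{ERR}=\sum_{j=1}^r\frac{2^{-j}}{k_j},\qquad\mathtt{AP}=\frac1r\sum_{j=1}^r\frac j{k_j},$$
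and both are zero if $r=0$. Both are symmetric and monotone. For every $n\ge3$, the proof below gives a distribution whose optimal set is $\{\sigma:\sigma(a)=2\}$. This is impossible for (2), so Theorem 1 applies to both metrics.

**Theorem 9** *Under Assumption 2, no informed learner running in time polynomial in $n$, $d$ and $1/\gamma$ reaches regret $1/240$ for the ERR, or regret $1/(48n^2)$ for the AP.*

*Proof* We use the parabola (6) with $B=\emptyset$ and $n=M+1$. It puts $a$ first when $P(t)=0$ and second when $P(t)=1$. Its scores are integers, so adding $i/(2n)$ to the score of item $i$ removes the ties.

Under $p_0$, let $a$ be the only relevant item. The optimal rankings put $a$ first, and all others lose at least $1/4$ in either metric. We now choose $p_1$ so that the expected gain $G(k)$ depends only on the position $k$ of $a$.

For the ERR, let $a$ be the only relevant item with probability $7/15$, and the only irrelevant item with probability $8/15$. Then
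$$G(k)-G(k+1)=\frac1{k(k+1)}\Big(\frac7{15}\cdot\frac12-\frac8{15}\,2^{-k}\Big).$$
This equals $-1/60$ for $k=1$ and $1/60$ for $k=2$, and is positive afterwards. So the optimal rankings put $a$ second, and $\eta=1/60$.

For the AP, draw $b\ne a$ uniformly. Let the relevant set be $\{a,b\}$ with probability $\mu=4/(2n+1)$, and $\{b\}$ otherwise. Distinguishing whether $b$ is just after $a$, before $a$, or further down gives
$$G(k)-G(k+1)=\frac{-(1-\mu)+\mu(k-1)+\frac\mu2(n-1-k)}{(n-1)\,k(k+1)}=\frac{2k-3}{k(k+1)(n-1)(2n+1)} .$$
Again the optimal rankings put $a$ second, and $\eta\ge1/(12n^2)$.

It remains to give a hard $P$-task with polynomial parameters. Following Klivans & Sherstov (2009), we use decryption. From a sample $(\mathbf a,a')$ and a uniform bit $b$, form
$$\mathbf x=\big(1,\ \mathbf a,\ (a'+b\lfloor\rho/2\rfloor)\bmod\rho\big),$$
with all residues in $\{0,\dots,\rho-1\}$. Let $\mathbf v=(m\rho^2,-\mathbf z,1)$ and $M=(m+1)\rho^2$, so that $\langle\mathbf v,\mathbf x\rangle\in[M]$. Let $P(t)=1$ exactly when $t\bmod\rho\in(\rho/4,3\rho/4)$.

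For genuine samples, $b=P(\langle\mathbf v,\mathbf x\rangle)$ except with negligible probability. For uniform samples, $b$ is independent of $\mathbf x$. In the construction of Lemma 8, $n$, $d$ and $1/\gamma$ are polynomial in $m$. A learner reaching regret $\eta/4$ thus gives a classifier of error at most $1/4$ in polynomial time, and testing it on fresh examples distinguishes the two cases. □

### 6.2. Discounted Cumulative Gain

The untruncated DCG and NDCG have the form (2) with $D(k)=-1/\log_2(1+k)$, so Theorem 3 applies.

The NDCG@$K$ also has a standardization function, but it is not monotone when $n\ge K+2$. It shows that Theorem 1 needs this hypothesis. Use (6) with $|B|=K-1$ and $n=K+M$. Let the relevant set be $B+a$ under $p_0$, and all items except $a$ under $p_1$. The optimal sets are the rankings whose top $K$ items are $B+a$, and those where $a$ is not in the top $K$. Any other ranking has an irrelevant item in the top $K$, so $\eta\ge1/(K\log_2(1+K))$.

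The proof of Theorem 9 now shows that, under Assumption 2 and for any fixed $K$, regret $\eta/4$ cannot be reached in polynomial time, even without noise. The reason is that a scoring function can be optimal for the NDCG@$K$ without satisfying (4). If (4) is assumed, the proof of Theorem 3 goes through unchanged.

### 6.3. Pairwise Disagreement and 0/1-Error

Consider the pairwise disagreement on a finite set of preference graphs with rational weights that is closed under relabeling and contains the single unit edges. A uniformly random edge out of $i$ shows that it is monotone. For $n\ge3$, the function $I_{\{\sigma(1)>\sigma(2)\}}$ belongs to $V$ and is not positional. Indeed, it is unchanged by every switch involving item $3$, which would force all the $u_i$ in (1) to be equal.

For the 0/1-error on permutations, giving each permutation $y$ a probability proportional to $n+1-y(i)$ shows monotonicity. Here $V$ contains all functions on $\mathfrak S_n$, so $\dim V>n$ for $n\ge3$.

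The lower bounds of Theorem 1 therefore apply to both errors. Consistent scoring losses for them were obtained under noise conditions by Duchi et al. (2010) and Xia et al. (2008), and Buffoni et al. (2011) showed that these conditions restore a standardization function. Our results show that every efficient learner needs some restriction beyond the existence of a Bayes-optimal linear scoring function.

## 7. Conclusion

Among symmetric and monotone ranking metrics, the existence of a standardization function determines whether Bayes-optimal linear scoring functions can be learned efficiently. For learners that return a linear scoring function, the classification holds at every list length, assuming $\mathrm{NP}\ne\mathrm{RP}$. For arbitrary learners, it takes the form of a fixed polynomial on one side and an exponent growing with the list length on the other. Richer surrogates, other decoders and more judgments per query cannot remove this worst-case gap between the NDCG and the AP or the ERR. The complexity of unrestricted learning for a fixed small number of items is not settled by our results.
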